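# Mixing rates for Markov chains in random environments that cannot be coupled

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds on the mixing coefficients of a Markov chain in a random environment rely on the chain forgetting its initial state when the environment is frozen. We ask which rates survive without this property. We keep the usual drift condition, but require only that its level sets be finite unions of small sets. If the environment is stationary and finitely dependent, the chain converges exponentially fast up to a period, and every totally ergodic stationary solution is exponentially $\beta$-mixing. No weaker rate condition on the environment gives any rate at all: for arbitrary sequences $a_n>0$ and $b_n\to0$, there is an environment with $\psi$-mixing coefficients at most $a_n$ in which the chain is mixing, but has $\alpha$-mixing coefficients at least $b_n$, for all large $n$. We give applications to finite-state systems and to autoregressions with bounded noise.

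## 1 Introduction

A system with finite memory need not forget how it was initialized. The simplest example is a switch toggled by an input signal: two copies that start in opposite positions and receive the same input disagree forever. The output may still mix well, because the input is random. In the language of Markov chains in random environments (MCREs), the initial state is forgotten in the annealed sense but not in the quenched one.

The known results on the transfer of mixing rates from an environment $Y$ to a chain $X$ exclude such systems. Truquet [16] uses a Doeblin condition, and Lovas [10] uses drift and minorization conditions. Lovas and Truquet [12] allow unbounded drift and minorization parameters, and their transfer lemma rests on a *coupling condition*: two trajectories in the same environment must merge. For bounded perturbations of contractions, Lovas, Rásonyi and Truquet [11] use another coupling and reach the rate $\exp(-cn/(\log n\log\log n))$ in geometrically mixing environments. Hafouta [6] gives effective quenched rates.

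Without forgetting, the related results that we know of are qualitative. Cogburn [5], Orey [14] and van Handel [17] study the quenched ergodic theory. Rudolph [15] shows that a finite extension of a Bernoulli shift is Bernoulli unless it has a periodic factor. Berbee [1] relates absolute regularity to periodicity, and Berbee and den Hollander [2] study loss of memory for sums of stationary variables.

Our question is the following. *How fast must the environment mix for the chain to inherit a rate when it cannot be coupled?* The threshold turns out to be exactly finite dependence. At the threshold the inherited rate is exponential, and beyond it there is none. The positive result is not a statement about an enlarged chain driven by i.i.d. variables, since finitely dependent processes need not be block factors of i.i.d. sequences [4, 8].

The idea of its proof is as follows. Trajectories coalesce into finitely many classes, which the environment permutes. Hide a stretch of the environment long enough to make its two sides independent. If the two sides reveal nothing about the hidden permutation, correlations cannot cross the stretch. If they reveal something, we substitute their prediction for the permutation and average over many stretches. Each substituted term factorizes, and this yields a renewal equation with signed weights.

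Section 2 states the results and Section 3 gives applications. The two theorems are proved in Appendices A and B.

**Notations and conventions.** The spaces $\mathcal X$ and $\mathcal Y$ are Polish. For a process $Z$, we write $\alpha^Z(n)$, $\beta^Z(n)$, $\phi^Z(n)$ and $\psi^Z(n)$ for the usual mixing coefficients [3]. They satisfy $2\alpha\le\beta\le\phi\le\psi/2$. The constants $C>0$ and $\rho\in(0,1)$ depend only on the model and may change from line to line.

## 2 Main results

Let $Y=(Y_t)_{t\in\mathbb Z}$ be a stationary $\mathcal Y$-valued process, and let $Q(y,x,\cdot)$ be a probability kernel from $\mathcal Y\times\mathcal X$ to $\mathcal X$.

**Definition 2.1.** A process $X$ is an MCRE if
$$\mathbb P(X_{t+1}\in\cdot\mid (X_s)_{s\le t},Y)=Q(Y_t,X_t,\cdot).$$
A *stationary solution* is a stationary process $(X_t,Y_t)_{t\in\mathbb Z}$ with this property, such that the conditional law of $X_0$ given $Y$ depends only on $(Y_t)_{t<0}$. It is *totally ergodic* if it is ergodic under every positive power of the shift. The environment is *finitely dependent* if $(Y_t)_{t<0}$ and $(Y_t)_{t\ge m}$ are independent for some $m\ge1$.

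**Assumption 2.2.** There is a measurable $V:\mathcal X\to[0,\infty)$ with the following properties.

**B1** There are measurable $\gamma,K:\mathcal Y\to(0,\infty)$ and $\delta>0$ such that
$$\int V(z)\,Q(y,x,dz)\le\gamma(y)V(x)+K(y),$$
with $\mathbb E[\gamma(Y_0)^\delta+K(Y_0)^\delta]<\infty$ and $\mathbb E\log\gamma(Y_0)<0$.

**B2** For each $R>0$, there are a finite Borel partition $C_1,\dots,C_N$ of $\{V\le R\}$, probability kernels $\kappa_1,\dots,\kappa_N$, and a measurable $\eta:\mathcal Y\to[0,1]$ with $\mathbb P(\eta(Y_0)>0)>1/2$, such that
$$Q(y,x,\cdot)\ge\eta(y)\kappa_i(y,\cdot),\qquad x\in C_i,\ y\in\mathcal Y.$$

**Note.** In a stationary environment, condition A1 of [12] implies B1, as shown in the proof of Lemma 2.6 there. The minorization condition of [12] is B2 with $N=1$ and $\eta>0$. Allowing $N\ge2$ removes every irreducibility requirement. In particular, every kernel on a finite state space satisfies Assumption 2.2.

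### 2.1 Finitely dependent environments

**Theorem 2.3.** *Suppose that Assumption 2.2 holds and that $Y$ is finitely dependent. Then stationary solutions exist, and there are $d\ge1$, $C>0$ and $\rho\in(0,1)$ with the following properties.*

1. *If $X_0$ is independent of $Y$ and $\mathbb EV(X_0)<\infty$, there is a probability measure $\mu$, depending on the law of $X_0$, such that*
$$\big\|\mathrm{Law}\big((X_{dn+t},Y_{dn+t})_{t\ge0}\big)-\mu\big\|_{TV}\le C\,(1+\mathbb EV(X_0))\,\rho^n.$$
2. *Every totally ergodic stationary solution satisfies $\beta^{X,Y}(n)\le C\rho^n$. If $V$ is bounded, it also satisfies $\phi^{X,Y}(n)\le C\rho^n$.*

**Notes.**

1. Total ergodicity is necessary for $\alpha$-mixing. Thus a stationary solution either fails to mix or mixes exponentially fast.
2. The theorem also improves on [12] when coupling is possible. The general bound of [12, Corollary 2.9] gives at best $\exp(-c\sqrt n)$, even in a finitely dependent environment.

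### 2.2 Beyond finite dependence

Let $\mathsf E$ be a compact metric space and $\mathcal X=\mathcal Y=\{-1,1\}\times\mathsf E$. Consider the switch
$$Q\big((s',e'),(s,e),\cdot\big)=\delta_{(ss',e')}.\tag{1}$$
It satisfies Assumption 2.2 with $V=0$, $N=2$ and $\eta=1$.

**Theorem 2.4.** *Let $(a_n)$ and $(b_n)$ be positive sequences with $b_n\to0$.*

1. *There are a compact space $\mathsf E$ and a stationary environment with $\psi^Y(n)\le a_n$ for all $n\ge3$, such that (1) has a unique stationary solution, this solution is $\psi$-mixing, and*
$$\alpha^X(n)\ge b_n\quad\text{for all sufficiently large }n.$$
2. *The same holds with a four-point set $\mathsf E$ if the last inequality is required only for infinitely many $n$.*

Together, the theorems answer our question.

**Corollary 2.5.** *For a non-increasing sequence $a_n\ge0$, the following are equivalent.*

1. *There is a positive sequence $b_n\to0$ such that $\alpha^{X,Y}(n)=O(b_n)$ for every totally ergodic stationary solution of every model satisfying Assumption 2.2 and $\alpha^Y(n)=O(a_n)$.*
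2. *$a_n=0$ for some $n$.*

*The same is true with $\beta^Y$, $\phi^Y$ or $\psi^Y$ in place of $\alpha^Y$.*

*Proof.* If 2 holds, take $b_n=e^{-\sqrt n}$ and use Theorem 2.3. Otherwise, for any candidate $(b_n)$, apply Theorem 2.4 to $(a_n)$ and $(\sqrt{b_n})$. ∎

**Notes.**

1. The constants in Theorem 2.3 cannot be bounded in terms of $Q$ and $m$ alone. Keeping only the first level of the construction in Appendix B gives $\psi^Y(3)=0$ and $\alpha^X(N_1)\ge2^{-22}$, with $N_1$ arbitrarily large.
2. We do not know whether part 1 of Theorem 2.4 holds with a finite $\mathsf E$.

## 3 Applications

### 3.1 Finite-state systems

Part 1 of Theorem 2.3 gives the following, with no hypothesis on the kernel.

**Corollary 3.1.** *If $\mathcal X$ is finite and $Y$ is stationary and finitely dependent, then $\mathbb E[Q(Y_0)\cdots Q(Y_{n-1})]$ differs from a periodic sequence of matrices by $O(\rho^n)$.*

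For example, when $Y$ is integer-valued, the law of $Y_0+\dots+Y_{n-1}$ modulo a fixed integer is periodic in $n$ up to an exponentially small error. When $\mathcal Y$ is finite, the same holds for the probability that the word $Y_0\cdots Y_{n-1}$ belongs to a given regular language.

### 3.2 Autoregressive models with bounded noise

**Lemma 3.2.** *Suppose that the level sets of $V$ are compact and that $Q(y,x,dz)=q(y,x,z)\nu(dz)$, where $\nu$ is $\sigma$-finite and $q$ is measurable and continuous in $x$. Then B2 holds.*

*Proof.* For a non-empty set $D$, put $q_D(y,z)=\inf_{x\in D}q(y,x,z)$, which is measurable by continuity. Fix $y$. By monotone convergence, every point has a neighbourhood $D$ with $\int q_D\,d\nu>0$. By compactness, the same inequality holds for every non-empty $D\subset\{V\le R\}$ of small enough diameter. Along finite partitions with mesh tending to zero, $\eta(y)=\min_i\int q_{C_i}\,d\nu$ is therefore eventually positive for each $y$. Take a fine enough partition, and take $\kappa_i$ proportional to $q_{C_i}\nu$. ∎

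Consider the location-scale model
$$X_{t+1}=g(Y_t,X_t)+\sigma(Y_t,X_t)\varepsilon_{t+1},$$
where $g$ and $\sigma>0$ are continuous in $x$. Let the noise be i.i.d. and independent of $Y$, with a continuous density and $\mathbb E|\varepsilon_1|\le1$. Suppose that $|g(y,x)|+\sigma(y,x)\le\gamma(y)|x|+K(y)$, with $\gamma$ and $K$ as in B1. Then Assumption 2.2 holds with $V(x)=|x|$, so Theorem 2.3 applies to finitely dependent covariates.

Unlike [12, Proposition 3.1], this allows compactly supported noise, for which coupling can be impossible. Take $X_{t+1}=2Y_t\tanh X_t+\varepsilon_{t+1}$, with $Y_t=\pm1$ and $|\varepsilon_t|\le1/2$. Trajectories started at $1$ and $-1$ have opposite signs forever, whatever noise they receive.

## A Proof of Theorem 2.3

We represent the chain by random maps and show that they have a finite attractor. The permutations of this attractor then give a renewal equation. The splitting of the kernel goes back to [13], the weights of the form $1+\sigma W$ come from [7], and finite random attractors are familiar from [9].

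### A.1 Basic lemmas and notations

Let $\xi_t=(\xi_t',\xi_t'')$ be i.i.d., uniform on $[0,1]^2$ and independent of $Y$. We work on the canonical space of $\omega_t=(Y_t,\xi_t)$, with shift $\theta$. The $\sigma$-fields generated by the indicated coordinates are denoted $\mathcal G_{<t}$, $\mathcal G_{\ge t}$ and $\mathcal G_{[s,t)}$, and measurability is understood modulo null sets. The fields $\mathcal G_{<0}$ and $\mathcal G_{\ge m}$ are independent, so $\theta$ is mixing. Write $\mathbb E_0$ and $\mathbb P_0$ for conditioning on $\mathcal G_{<0}$.

Let $f$ be a measurable map such that $f(x,y,\xi_0)$ has law $Q(y,x,\cdot)$. It will be specified in Section A.2. Put $f_t=f(\cdot,Y_t,\xi_t)$ and $f_{s,t}=f_{t-1}\circ\dots\circ f_s$.

A *past point* is a $\mathcal G_{<0}$-measurable random element of $\mathcal X$. Every $\mathcal G_{<0}$-measurable random probability measure is a mixture of Dirac masses at past points. Estimates valid for all past points can therefore be integrated against such measures.

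Write $\gamma_t=\gamma(Y_t)$ and $K_t=K(Y_t)$. Within each residue class modulo $m+1$, the $\gamma_t$ are independent. Hölder's inequality gives
$$\mathbb E(K_0\gamma_1\cdots\gamma_t)^s\le\big(\mathbb EK_0^{s(m+2)}\big)^{1/(m+2)}\big(\mathbb E\gamma_0^{s(m+2)}\big)^{t/(m+2)},$$
and likewise without $K_0$. By B1, this decays geometrically when $s\in(0,1)$ is small. Replacing $(V,\gamma,K)$ by $(V^s,\gamma^s,K^s)$ preserves Assumption 2.2, by Jensen's inequality and subadditivity, and $V^s\le1+V$. We may thus assume that, for some $\lambda\in(0,1)$, the variables
$$H_t=\sum_{j\ge0}\lambda^{-j}\gamma_t\cdots\gamma_{t+j-1}$$
satisfy $\mathbb E[H_0+K_0H_1]<\infty$. Define
$$W_0(x)=1+\mathbb E_0[H_0]\,V(x)+\sum_{j=0}^{m-1}\lambda^{-j-1}\mathbb E_0[K_jH_{j+1}],\qquad W_t=W_0\circ\theta^t.$$
The function $W_0$ depends only on $x$ and $(Y_t)_{t<0}$, and $W_0\ge1+V$.

**Lemma A.1.** *There is $b\ge1$, independent of the choice of $f$, such that for every past point $x$,*
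$$\mathbb E_0W_t(f_{0,t}x)\le\lambda^tW_0(x)+b,\qquad t\ge0.\tag{2}$$
*For deterministic $x$ and $t\ge m$, we have $\mathbb E_0W_t(x)=\mathbb EW_0(x)\le C(1+V(x))$.*

*Proof.* The drift condition and the inequality $\gamma_0H_1\le\lambda H_0$ give
$$\mathbb E_0W_1(f_0x)\le1+\lambda\mathbb E_0[H_0]V(x)+\sum_{j=0}^{m}\lambda^{-j}\mathbb E_0[K_jH_{j+1}].$$
The term $j=m$ is constant by finite dependence. The right-hand side is therefore at most $\lambda W_0(x)+C$, and (2) follows by iteration. The last assertion holds because $W_t(x)$ is the conditional expectation, given $\mathcal G_{<t}$, of a $\mathcal G_{\ge t}$-measurable variable. ∎

**Lemma A.2.** *Let $w_t\ge1$ be adapted to $(\mathcal G_{<t})$, with $\mathbb E[w_{t+j}\mid\mathcal G_{<t}]\le\lambda^jw_t+b'$ for all $t,j\ge0$. Let $\tau$ be a stopping time. Suppose that there are $h\ge1$ and $c>0$ such that, for all $t$,*
$$\mathbb P(\tau\le t+h\mid\mathcal G_{<t})\ge c\quad\text{on }\{w_t\le2b'/(1-\lambda)\}.$$
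*Then $\mathbb P_0(\tau>n)\le C\rho^nw_0$, with constants depending only on $\lambda,b',c,h$.*

*Proof.* Put $\sigma=c/(2b')$ and $\Phi_t=(1+\sigma w_t)\mathbf 1_{\tau>t}$. On $\{\tau>t\}$, the quantity $\mathbb E[\Phi_{t+h}\mid\mathcal G_{<t}]$ is at most $1-c/2+\sigma\lambda w_t$ if $w_t\le2b'/(1-\lambda)$. Otherwise it is at most $1+\sigma(1+\lambda)w_t/2$. In both cases it is at most $\rho\Phi_t$ for a fixed $\rho<1$. Iterating proves the claim. ∎

### A.2 A finite random attractor

Apply B2 with $R=4\big(2b/(1-\lambda)+b\big)$, discard empty cells, and fix $x_i\in C_i$. We now specify $f$. If $x\in C_i$ and $\xi'\le\eta(y)$, sample from $\kappa_i(y,\cdot)$ using only $(i,y,\xi'')$. If $x\in C_i$ and $\xi'>\eta(y)$, use $\xi''$ to sample from the residual kernel. If $V(x)>R$, use $\xi''$ to sample from $Q$. Then $f_t$ is constant on each $C_i$ whenever $\xi'_t\le\eta(Y_t)$.

The *test trajectory* $(s,i)$ is $t\mapsto f_{s,t}(x_i)$. For an interval $L$ of integers smaller than $t$, put
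$$Z^t_L=\{f_{s,t}(x_i):s\in L,\ 1\le i\le N\},\qquad J_n=Z^n_{[m,\lfloor n/2\rfloor)}.$$
The set $J_n$ is $\mathcal G_{\ge m}$-measurable. For a finite set $I$, write $W_t(I)=\sum_{z\in I}W_t(z)$.

**Lemma A.3.** *There are $r\ge1$ and $\mathcal G_{<t}$-measurable sets $I_t=I_0\circ\theta^t$ of cardinality $r$ such that $f_{s,t}(I_s)=I_t$. Every test trajectory eventually lies in $I_t$, and $\mathbb EW_0(I_0)\le rb$. Moreover, with $\overline W_t(x)=W_t(x)+W_t(I_t)$, every past point $x$ satisfies*
$$\mathbb P_0(I_n\ne J_n)\le C\rho^nW_0(I_0),\qquad\mathbb P_0(f_{0,n}x\notin I_n)\le C\rho^n\overline W_0(x).\tag{3}$$

*Proof.* **Step 1: every trajectory meets a test trajectory.** Choose $\eta_0>0$ with $\mathbb P(\eta(Y_0)\ge\eta_0)\ge1/2$. Condition on $\mathcal G_{<t}$, and suppose that $W_t(f_{0,t}x)\le2b/(1-\lambda)$. By (2), $V(f_{0,t+m}x)\le R$ with probability at least $3/4$. By finite dependence, $\eta(Y_{t+m})\ge\eta_0$ with probability at least $1/2$. Hence, with probability at least $\eta_0/4$, the trajectory coincides at time $t+m+1$ with some test trajectory $(t+m,i)$.

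Apply Lemma A.2 from time $s\ge0$, and then (2). This gives
$$\mathbb P_0\big(f_{0,s+n}x\notin Z^{s+n}_{[s,s+n)}\big)\le C\rho^n(\lambda^sW_0(x)+b).\tag{4}$$

**Step 2: there are finitely many classes.** Call two test trajectories equivalent if they eventually coincide. The number of classes represented by trajectories started before time $t$ is stationary and non-decreasing in $t$. By ergodicity it equals a constant $r\le\infty$, which is also the total number of classes.

Let $r'\le r$ be finite. Choose $k_1$, and then $k$, so large that with probability at least $3/4$ the set $Z^k_{[0,k_1)}$ has at least $r'$ points and no two of its points ever merge. Select $r'$ of its points in a $\mathcal G_{<k}$-measurable way, distinct whenever possible.

Fix $h$ with $C\rho^hb\le1/8$, using the constants in (4). For large $s$, each selected trajectory lies in $Z^{s+h}_{[s,s+h)}$ at time $s+h$ with probability at least $3/4$. This set has at most $Nh$ points. Taking expectations on the event that the selected points are distinct and never merge gives $r'/2\le Nh$. Thus $r<\infty$.

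**Step 3: any $r+1$ trajectories quickly produce a merger.** For past points $z_0,\dots,z_r$, put $w_t=\sum_jW_t(f_{0,t}z_j)$ and $b'=(r+1)b$. Condition on $\mathcal G_{<t}$, and suppose that $w_t\le2b'/(1-\lambda)$. By (4), for a large fixed $h$, all $r+1$ trajectories lie in $Z^{t+m+h}_{[t+m,t+m+h)}$ at time $t+m+h$ with probability at least $3/4$.

For a large fixed $k$, the image of that set $k$ steps later has at most $r$ points with probability at least $3/4$. This event is independent of $\mathcal G_{<t}$. Lemma A.2 therefore applies to the first merger time, with $c=1/2$. A union bound over $(r+1)$-tuples of test trajectories gives
$$\mathbb P\big(|Z^{2n}_{[0,n)}|>r\big)\le C(Nn)^{r+1}\rho^n.\tag{5}$$

**Step 4: the attractor.** By (4) and the Borel–Cantelli lemma, almost surely, for all sufficiently negative $s$, each trajectory $(s,i)$ merges by time $\lfloor s/2\rfloor$ with a test trajectory started in $(s,\lfloor s/2\rfloor)$. Iterating this shows that
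$$Z^0_{(-\infty,-n)}=Z^0_{[-2n,-n)}$$
for all large $n$. By (5), these sets eventually have at most $r$ points. By Step 2, they represent all $r$ classes. The left-hand side decreases in $n$, so it stabilizes at a set $I_0$ with one point in each class. The construction gives $f_{s,t}(I_s)=I_t$.

By stationarity, (2) and Jensen's inequality,
$$\mathbb E[W_0(I_0)\wedge M]\le\mathbb E\big[(\lambda^tW_0(I_0)+rb)\wedge M\big].$$
Letting $t\to\infty$ and then $M\to\infty$ gives $\mathbb EW_0(I_0)\le rb$.

Finally, $\{|J_n|>r\}$ is independent of $\mathcal G_{<0}$ and has exponentially small probability by (5). Applying (4) with $s=m$ to the points of $I_0$, and to $x$, proves (3). ∎

### A.3 Predicting the permutations across a gap

Order $\mathcal X$ through a Borel injection into $\mathbb R$, and list $I_t$ in increasing order as $\iota_t(1),\dots,\iota_t(r)$. We use the following notation.

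- $U_{s,t}$ is the permutation matrix whose $(j,j')$ entry is $1$ when $f_{s,t}\iota_s(j)=\iota_t(j')$.
- $e_t(x)$ is the $j$-th unit row vector if $x=\iota_t(j)$, and is zero if $x\notin I_t$.
- For $s\ge0$, $e^{s,i}$ is the $j$-th unit row vector, where the trajectory of $\iota_0(j)$ eventually merges with $(s,i)$.

On square-integrable random real $r\times r$ matrices, with inner product $\mathbb E\operatorname{tr}(GG'^{\top})$, consider the unitary operator
$$TG=U_{0,1}(G\circ\theta)U_{0,1}^\top.$$
Let $\mathcal H$ be its fixed space and $P$ the orthogonal projection onto $\mathcal H$. For $G,G'\in\mathcal H$, the variable $\operatorname{tr}(GG'^\top)$ is $\theta$-invariant, hence constant. Therefore $\dim\mathcal H\le r^2$, and the elements of $\mathcal H$ are bounded.

Every element of $\mathcal H$ is measurable with respect to both $\mathcal G_{<0}$ and $\sigma(I_0)\vee\mathcal G_{\ge0}$. Indeed, approximate it in $L^2$ by a $\mathcal G_{[-h,h)}$-measurable matrix $G$. Then $T^{-h}G$ and $T^hG$ are equally good approximations, and they are measurable with respect to these two fields respectively.

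Let $\mathcal T$ be the linear span of the matrices $B\,A\,e^{s,i}$ with $s\ge m$. Here, for some $h$, $A$ is a bounded $\mathcal G_{[-h,0)}$-measurable column vector and $B$ is a bounded $\mathcal G_{[m,h)}$-measurable scalar. Since $P\mathcal T$ is a subspace of the finite-dimensional space $\mathcal H$, we can write
$$\mathrm{Id}=PG+\Gamma,\qquad G=\sum_\nu B^\nu A^\nu e^{s_\nu,i_\nu}\in\mathcal T,\tag{6}$$
where $\Gamma\in\mathcal H$ is orthogonal to $P\mathcal T$, and hence to $\mathcal T$. The sum is finite. Fix one $h>\max_\nu s_\nu$ that serves for all its terms.

Let $\mathcal V$ be the set of $\mathcal B(\mathcal X)\otimes\mathcal G_{\ge0}$-measurable functions $v(x,\omega)$ with values in $[-1,1]$. For $v\in\mathcal V$, let $\tilde v$ be the column with entries $v(\iota_0(j),\omega)$. On random columns define $Sg=U_{0,1}(g\circ\theta)$. The $j$-th entry of $S^n\tilde v$ is then $v(f_{0,n}\iota_0(j),\theta^n\omega)$.

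The next lemma shows that the unpredictable part $\Gamma$ carries only exponentially small correlations.

**Lemma A.4.** *For all $v\in\mathcal V$ and $n\ge0$, $\ \|\mathbb E_0[\Gamma S^n\tilde v]\|\le C\rho^nW_0(I_0)$.*

*Proof.* Orthogonality to $\mathcal T$ says that $\mathbb E[B\,A^\top\Gamma(e^{s,i})^\top]=0$. By approximation,
$$\mathbb E_0[B\,\Gamma(e^{s,i})^\top]=0$$
for every $s\ge m$ and every bounded $\mathcal G_{\ge m}$-measurable $B$.

For each test trajectory $(s,i)$ used in $J_n$, let $B_{s,i}$ be $v(f_{s,n}x_i,\theta^n\omega)$ divided by the number of these trajectories with the same position at time $n$. Set $B_{s,i}=0$ if $|J_n|>r$. These variables are $\mathcal G_{\ge m}$-measurable, and $\sum|B_{s,i}|\le r$. The bounded column $g=\sum B_{s,i}(e^{s,i})^\top$ thus satisfies $\mathbb E_0[\Gamma g]=0$. It equals $S^n\tilde v$ on $\{I_n=J_n\}$, so (3) completes the proof. ∎

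### A.4 The renewal equation

For $\sigma>0$, let $\mathcal M$ be the Banach space of $\mathcal G_{<0}$-measurable random complex measures $u$ on $\mathcal X$ with
$$\|u\|=\mathbb E\int(1+\sigma\overline W_0)\,d|u|<\infty.$$
For a block length $\ell$ and $v\in\mathcal V$, put
$$c_n(u,v)=\mathbb E\int v(f_{0,n\ell}x,\theta^{n\ell}\omega)\,u(dx).$$

**Lemma A.5.** *One can choose $\sigma$, a multiple $\ell$ of $r!$, and bounded operators $\mathcal R,\mathcal F$ on $\mathcal M$, with $\|\mathcal R\|<1$ and $\mathcal F$ of finite rank, such that*
$$|c_n(u,v)-c_{n-1}((\mathcal R+\mathcal F)u,v)|\le C\rho^n\|u\|$$
*for all $n\ge1$, $u\in\mathcal M$ and $v\in\mathcal V$.*

*Proof.* **Step 1: a good event.** For matrices, use the largest absolute row sum as the norm. Fix $\epsilon>0$. By (6), the mean ergodic theorem and Lemma A.3, we can choose $p$, and then $L\ge p+h$, so that the event
$$E=\Big\{\Big\|\mathrm{Id}-\Gamma-\frac1p\sum_{j=0}^{p-1}T^jG\Big\|\le\frac18,\quad Z^L_{[0,p+h)}\subset I_L\Big\}$$
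has probability at least $1-\epsilon$.

For $k\ge m+h$, the event $\theta^{-k}E$ belongs to $\sigma(I_k)\vee\mathcal G_{\ge m}$. Substituting $J_k$ for $I_k$ in a measurable representation of it gives an event independent of $\mathcal G_{<0}$. The two events agree on $\{I_k=J_k\}$. Hence, by (3),
$$\mathbb P_0(\theta^{-k}E^c)\le\epsilon+C\rho^kW_0(I_0),\tag{7}$$
with constants independent of $\epsilon$.

**Step 2: splitting a block.** Put $\ell=k+L$, and let a time subscript on $A^\nu$, $B^\nu$ or $\Gamma$ denote the corresponding shift. Define the signed kernels
$$F(x,\cdot)=\frac1p\sum_{t=k}^{k+p-1}\sum_\nu\big[e_k(f_{0,k}x)\,U_{k,t}\,A^\nu_t\big]\;B^\nu_t\,\delta_{f_{t+s_\nu,\ell}(x_{i_\nu})},\tag{8}$$
$$D(x,\cdot)=\sum_{j=1}^r\big[e_k(f_{0,k}x)\,\Gamma_k\,U_{k,\ell}\big]_j\,\delta_{\iota_\ell(j)}.$$
Let $R_1=2(r+1)b/(1-\lambda)$ and $\chi(x)=\mathbf 1\{\overline W_0(x)\le R_1\}$. Define the remainder $\Delta$ by
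$$\delta_{f_{0,\ell}x}=\chi(x)F(x,\cdot)+\chi(x)D(x,\cdot)+\Delta(x,\cdot).\tag{9}$$
These kernels are $\mathcal G_{<\ell}$-measurable. Their total variations are bounded by a constant $C_0$ that depends only on (6).

**Step 3: the remainder contracts.** Suppose that $\chi(x)=1$, that $f_{0,k}x\in I_k$, and that $\theta^{-k}E$ occurs. Then all the Dirac masses in (9) lie in $I_\ell$, and the row of masses of $\Delta(x,\cdot)$ is
$$e_k(f_{0,k}x)\Big[\Big(\mathrm{Id}-\Gamma-\frac1p\sum_{j<p}T^jG\Big)\circ\theta^k\Big]U_{k,\ell}.$$
Its total variation is at most $1/8$. By (3) and (7), on $\{\chi(x)=1\}$,
$$\mathbb E_0|\Delta|(x,\mathcal X)\le\tfrac18+C_0(\epsilon+C\rho^kR_1).$$
Choose $\epsilon$ and then $k$ so that this is at most $1/4$ and $r!$ divides $\ell$.

The measure $\Delta(x,\cdot)$ is carried by $f_{0,\ell}x$, by $I_\ell$, and by finitely many test trajectories started after time $m$. Lemma A.1 therefore gives a constant $C_1$ such that $\mathbb E_0\int\overline W_\ell\,d|\Delta|(x,\cdot)\le C_1$ on $\{\chi(x)=1\}$. Take $\sigma=1/(4C_1)$. Using (2) when $\chi(x)=0$, we obtain
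$$\mathbb E_0\int(1+\sigma\overline W_\ell)\,d|\Delta|(x,\cdot)\le\begin{cases}1/2,&\overline W_0(x)\le R_1,\\ 1+\sigma\frac{1+\lambda}2\overline W_0(x),&\overline W_0(x)>R_1.\end{cases}$$
Thus $\mathcal Ru=(u\Delta)\circ\theta^{-\ell}$ has norm less than one. When (9) is substituted for the first block in $c_n(u,v)$, the term $\Delta$ contributes $c_{n-1}(\mathcal Ru,v)$.

**Step 4: the other two terms.** In (8), the bracket is $\mathcal G_{<t}$-measurable, and it remains so after integration against $\chi u$. Let $\varphi_{t,\nu}(u)$ be the expectation of this integral. The remaining factor of (8), together with the subsequent evolution and $v$, is $\mathcal G_{\ge t+m}$-measurable. By independence, $\chi F$ contributes exactly $c_{n-1}(\mathcal Fu,v)$, where
$$\mathcal Fu=\frac1p\sum_{t,\nu}\varphi_{t,\nu}(u)\,\big(B^\nu_t\delta_{f_{t+s_\nu,\ell}(x_{i_\nu})}\big)\circ\theta^{-\ell}.$$
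This is a bounded operator of finite rank.

Finally, $\chi D$ contributes
$$\mathbb E\Big[\Big(\int\chi(x)\,e_k(f_{0,k}x)\,u(dx)\Big)\big(\Gamma S^{n\ell-k}\tilde v\big)\circ\theta^k\Big].$$
Condition on $\mathcal G_{<k}$, and use Lemma A.4 and (2). The modulus of this term is at most $C\rho^n\,\mathbb E[|u|(\mathcal X)W_k(I_k)]\le C\rho^n\|u\|$. ∎

### A.5 End of the proof of Theorem 2.3

We first show that $c_n(u,v)$ has a limit $c_\infty(u,v)$, and that
$$|c_n(u,v)-c_\infty(u,v)|\le C\rho^n\|u\|,\qquad u\in\mathcal M,\ v\in\mathcal V.\tag{10}$$

**Meromorphic continuation.** Fix $v$ and put $\mathcal L=\mathcal R+\mathcal F$. The series $\hat c_z(u)=\sum_nz^nc_n(u,v)$ is holomorphic in $|z|<1$, where it is bounded by $\|u\|/(1-|z|)$. By Lemma A.5, the linear functional
$$\hat e_z(u)=\hat c_z(u-z\mathcal Lu)$$
extends holomorphically to a disc of radius greater than one, with norm bounded uniformly in $v$.

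By the analytic Fredholm theorem, $(\mathrm{Id}-z\mathcal L)^{-1}$ is meromorphic for $|z|<1/\|\mathcal R\|$. Hence $\hat c_z(u)=\hat e_z((\mathrm{Id}-z\mathcal L)^{-1}u)$ extends meromorphically beyond the unit circle. We can choose $\varrho>1$, independent of $u$ and $v$, such that it has no poles in $1<|z|\le\varrho$ and is bounded by $C\|u\|$ on $|z|=\varrho$. Its poles on the unit circle are at most simple.

**The only possible pole is $1$.** Suppose that $Sg=\zeta g$ for a non-zero square-integrable complex column $g$. The entries of $g\circ\theta$ are a permutation of those of $\zeta g$. The $j$-th elementary symmetric polynomial of the entries of $g$ is therefore multiplied by $\zeta^j$ under $\theta$. At least one of these polynomials is non-zero. Since $\theta$ is mixing, $\zeta^j=1$ for some $j\le r$. As $r!$ divides $\ell$, the unitary operator $S^\ell$ has no eigenvalue other than $1$.

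By (3), for each $j$ there is an integrable random row $\tilde u_j$ such that
$$|c_n(u,v)-\mathbb E[\tilde u_jS^{(n-j)\ell}\tilde v]|\le C\rho^j\|u\|,\qquad n\ge j.$$
Namely, $\tilde u_j=\big(\int e_{j\ell}(f_{0,j\ell}x)\,u(dx)\big)\circ\theta^{-j\ell}$.

Let $|\zeta|=1$ and $\zeta\ne1$. The Abel means of $\zeta^nS^{n\ell}\tilde v$ are uniformly bounded, and they tend to zero in $L^2$ by the spectral theorem. Letting $j\to\infty$, we find that $(1-t)\hat c_{t\zeta}(u)\to0$ as $t\uparrow1$. So $\zeta$ is not a pole.

Consequently, for some $c_\infty$ with $|c_\infty|\le\|u\|$, the function $\hat c_z(u)-c_\infty/(1-z)$ is holomorphic on a neighbourhood of $|z|\le\varrho$. Cauchy's estimate proves (10).

**Part 1.** Take $d=\ell$. For a Borel set $\mathsf B\subset(\mathcal X\times\mathcal Y)^{\mathbb N}$, let $v_{\mathsf B}(x,\omega)$ be the probability, given $Y$, that the path $(X_t,Y_t)_{t\ge0}$ started from $x$ lies in $\mathsf B$. Then $v_{\mathsf B}\in\mathcal V$. The measure $u=\mathrm{Law}(X_0)$ has norm at most $C(1+\mathbb EV(X_0))$. Since (10) is uniform in $\mathsf B$, it gives the stated convergence in total variation.

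**Existence.** Let $\pi_t$ be the conditional expectation, given $Y$, of the uniform measure on $I_t$. It depends only on $(Y_s)_{s<t}$ and satisfies $\pi_tQ(Y_t)=\pi_{t+1}$. It therefore defines a stationary solution.

**Part 2.** Now let $\pi_0$ be the conditional law of $X_0$ given $Y$ in a totally ergodic solution. The truncation argument in Lemma A.3 gives $\mathbb E\int W_0\,d\pi_0\le b$, so $\|\pi_0\|\le C$.

For $\mathsf A\in\sigma((X_t,Y_t):t<0)$, put $u_{\mathsf A}=\mathbb P(\mathsf A,X_0\in\cdot\mid Y)$. By Definition 2.1, this measure depends only on $(Y_t)_{t<0}$, and
$$c_n(u_{\mathsf A},v_{\mathsf B})=\mathbb P\big(\mathsf A,\ (X_{n\ell+t},Y_{n\ell+t})_{t\ge0}\in\mathsf B\big).$$
Ergodicity of the $\ell$-th power of the shift identifies the limit in (10) as the product of the two probabilities. Over any finite partition $(\mathsf A_i)$ we have $\sum_i\|u_{\mathsf A_i}\|=\|\pi_0\|$. Summing (10), with a separate set $\mathsf B$ for each $\mathsf A_i$, gives $\beta^{X,Y}(n\ell+1)\le C\rho^n$.

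If $V$ is bounded, we may take $V=0$, $\gamma=1/2$ and $K=1$. Then $\overline W_0$ is constant and $\|u_{\mathsf A}\|\le C\,\mathbb P(\mathsf A)$, so (10) gives the same bound for $\phi^{X,Y}$. Monotonicity extends both bounds to all lags. ∎

## B Proof of Theorem 2.4

We correlate distant pairs of signs. The environment records only products of neighbouring signs, so it cannot detect a single correlated pair across a gap. It can detect two pairs, and we arrange that one of any two such pairs is very weakly correlated. Constructions that mix arbitrarily fast short of finite dependence are known for other purposes; see [3, Section 2.6].

We may assume that $(a_n)$ is non-increasing.

### B.1 The construction

The parameters, chosen in Section B.4, are integers $4\le h_1<h_2<\cdots$, integers $q(k)\ge k$, and numbers $\epsilon_k\ge0$ with $\sum_k\epsilon_k\le1/4$. Put
$$p_k=4^{-h_k-2},\qquad N_k=2^{-k-6}/p_k,\qquad L_k=3N_k.$$
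The $N_k$ are increasing integers, and $N_k\ge2h_k$. Let $R_k=L_{q(k)}$ if $q(k)>k$, and $R_k=0$ otherwise.

Let $(M_t)$ be i.i.d. uniform *marks* in $\{0,1,2,3\}$. Consider the words
$$o_k=1\,0^{h_k}\,2,\qquad c_k=1\,0^{h_k}\,3.$$
Each occurs at a given position with probability $p_k$. No two occurrences of words in this family overlap.

A *link of level $k$* is an interval $[i,j]$ with $j-i\le L_k$ such that $M_i\cdots M_j$ begins with $o_k$, ends with $c_k$, and contains no other copy of either word. Links of the same level are disjoint, and each site is an endpoint of at most one link. A link of level $k$ is *active* if it meets no link with level in $(k,q(k)]$. Whether $[i,j]$ is an active link of level $k$ is determined by the marks in $[i-R_k,j+R_k]$.

Each site $t$ also carries a sign $S_t$ and a family of signs $\zeta_t=(\zeta_t(s))_{s\in\mathbb Z}$. For a link $[i,j]$ of level $k$, put
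$$\chi_{ij}=\Big(S_i\prod_{s=1}^{R_k}\zeta_{i-s}(-s)\Big)\Big(S_j\prod_{s=1}^{R_k}\zeta_{j+s}(s)\Big).\tag{11}$$
This product uses one sign at each site of its *support* $[i-R_k,i]\cup[j,j+R_k]$. Different links use disjoint sets of signs.

Given the marks, let the signs used by each active link have density $1+\epsilon_k\chi_{ij}$ with respect to the uniform law, independently over links. Let all other signs be independent and uniform. The resulting process is stationary, and its law is invariant under reversing all the $S_t$. Set
$$X_t=(S_t,M_t,\zeta_t),\qquad Y_t=(S_tS_{t+1},M_{t+1},\zeta_{t+1}).$$

This is a stationary solution of (1) with $\mathsf E=\{0,1,2,3\}\times\{-1,1\}^{\mathbb Z}$. Given $Y$, only two trajectories are possible, and our solution gives each probability $1/2$. Every stationary solution is therefore absolutely continuous with respect to ours. Uniqueness will follow once ours is shown to be mixing.

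### B.2 Upper bounds

For a finite $\Lambda\subset\mathbb Z$, let $D_\Lambda$ be the density of $(X_t)_{t\in\Lambda}$ with respect to the uniform product law. A factor $1+\epsilon_k\chi_{ij}$ integrates to one if its support is not contained in $\Lambda$. Thus $D_\Lambda$ is the product of the factors of the active links supported in $\Lambda$, averaged over the marks outside $\Lambda$. When $\Lambda$ is an interval, this product does not depend on the outside marks.

Take $\Lambda_-=[-T,0]$ and $\Lambda_+=[n,T]$, where $n\ge2$. Then
$$D_{\Lambda_-\cup\Lambda_+}=D_{\Lambda_-}D_{\Lambda_+}\,\mathbb E'\prod(1+\epsilon_k\chi_{ij}).\tag{12}$$
Here $\mathbb E'$ averages over the outside marks, and the product runs over active links supported in $\Lambda_-\cup\Lambda_+$ with $i\le0$ and $j\ge n$. There is at most one such link of each level, and there is none of level $k$ unless $L_k\ge n$. Letting $T\to\infty$ gives
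$$\psi^X(n)\le\prod_{k:L_k\ge n}(1+\epsilon_k)-1\longrightarrow0.$$
Since $Y_t$ is a function of $(X_t,X_{t+1})$, the solution is $\psi$-mixing.

Now reverse all the signs $S_t$ with $t\ge n$. This preserves $(Y_t)_{t\ge n}$ and $D_{\Lambda_+}$, and it reverses every $\chi_{ij}$ in the product in (12). When the future event depends only on $(Y_t)_{t\ge n}$, the terms of odd degree in the expanded product therefore integrate to zero.

Any two links in that product intersect. Since they are active, their levels $k<l$ satisfy $l>q(k)$. As $(Y_t)_{t\le-1}$ is a function of $(X_t)_{t\le0}$, we obtain
$$\psi^Y(n+1)\le e^{1/4}\sum_{k:L_k\ge n}\epsilon_k\sum_{l>q(k)}\epsilon_l.$$
Hence $\psi^Y(n)\le a_n$ for all $n\ge3$, provided that
$$\sum_{l>q(k)}\epsilon_l\le a_{L_k+1}\quad\text{for every }k.\tag{13}$$

### B.3 The lower bound

We claim that, whatever the choice of $(h_k)$ and $q$,
$$\alpha^X(N_k)\ge\delta_k:=2^{-2k-17}\epsilon_k.\tag{14}$$

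If $[-N_k,0]$ contains exactly one copy of $o_k$, starting at $i$, let $g_-$ be the first factor in (11). Otherwise let $g_-=0$. Define $g_+$ in the same way from the second factor, using a unique copy of $c_k$ in $[N_k,2N_k]$ that ends at $j$. Then $g_-$ is a function of $(X_t)_{t\le0}$ and $g_+$ is a function of $(X_t)_{t\ge N_k}$. Both are centred and bounded by one. Given the marks, the mean of $g_-g_+$ is $\epsilon_k$ if both are non-zero and $[i,j]$ is an active link. Otherwise it is zero.

There are at least $N_k/2$ choices for each of $i$ and $j$. For each pair, the two required words occur with probability $p_k^2$. Condition on this event. Since the words cannot overlap, the probability of any other specified occurrence does not increase.

A further copy of $o_k$ or $c_k$ in $[-N_k,2N_k]$ then has probability at most $6N_kp_k$. A link of level $l>k$ can meet this interval only if $o_l$ starts at one of at most $7N_l$ positions. The total probability of these exceptions is at most
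$$6\cdot2^{-k-6}+7\sum_{l>k}2^{-l-6}<\tfrac12.$$
Outside the exceptions, $[i,j]$ is an active link, and the resulting events are disjoint for different pairs $(i,j)$. Therefore
$$\mathrm{Cov}(g_-,g_+)\ge\tfrac12\,\epsilon_k\,(N_kp_k/2)^2=2^{-2k-15}\epsilon_k.$$
The covariance is at most $4\alpha^X(N_k)$, which proves (14).

### B.4 End of the proof of Theorem 2.4

For part 1, take $\epsilon_k=2^{-k-2}$. Choose $(h_k)$ increasing so fast that $b_n\le\delta_{k+1}$ for all $n\ge N_k$. Then choose each $q(k)$ large enough for (13). If $N_k\le n\le N_{k+1}$, inequality (14) gives
$$\alpha^X(n)\ge\alpha^X(N_{k+1})\ge\delta_{k+1}\ge b_n.$$

For part 2, take $q(k)=k$. The signs $\zeta_t$ are then unused, and we delete them, leaving $\mathsf E=\{0,1,2,3\}$. Start with $\epsilon_1=1/8$. Given $\epsilon_k$, choose $h_k$ so large that $b_{N_k}\le\delta_k$, and put
$$\epsilon_{k+1}=\tfrac12\min(\epsilon_k,a_{L_k+1}).$$
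Then (13) holds, and $\alpha^X(N_k)\ge b_{N_k}$ for every $k$. ∎
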